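\documentclass[11pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\newcommand{\n}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Gelfand widths of Schatten classes of tensors]{Gelfand widths of Schatten classes of tensors and the stability of low-rank tensor recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ch\'avez-Dom\'inguez and Kutzarova determined the Gelfand widths of the Schatten $p$-balls of matrices for $0<p\le1$. We extend their theorem to tensors of any order, with matching upper and lower bounds, for both of the usual notions of rank.
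For the Schatten--Lorentz classes of an arbitrary tree network, one formula gives the widths for all mode sizes. It shows that counting parameters predicts the wrong rate above a critical value of $p$, and for matrices it supplies the missing weak endpoint $p=1$.
For the $p$-convex hull of the unit rank-one tensors in $(\R^N)^{\otimes h}$, the Euclidean widths have order $\min\{1,Nh\log h/m\}^{1/p-1/2}$ for $m\le c_pN^h$, with constants independent of $N$ and $h$. Stable recovery therefore needs a factor $\log h$ more measurements than there are parameters.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that an element of a symmetric set $K$ has to be reconstructed from $m$ linear measurements, with the error measured in a quasi-normed space $Y$. When $K$ is the ball of a quasi-norm, the best possible worst-case error is equivalent to the \emph{Gelfand width}
$$
d^m(K,Y):=\inf_{\codim E\le m}\ \sup_{X\in K\cap E}\n{X}_Y .
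$$
These widths also decide how many measurements are needed for a recovery method to be stable \cite{KT,CDD}.

For sparse vectors the relevant sets are the $\ell_p$-balls with $p\le1$, whose widths are given in \cite{FPRU}. For low-rank matrices they are the balls of the Schatten classes $S_p^N$. Extending the case $p=1$, $q=2$ of Carl and Defant \cite{CD}, Ch\'avez-Dom\'inguez and Kutzarova \cite{CDK} proved that
\begin{equation}\label{eq-CDK}
d^m(B_{S_p^N},S_q^N)\asymp_{p,q}\min\Big\{1,\frac Nm\Big\}^{1/p-1/q},\qquad 0<p\le1,\quad p<q\le2,\quad 1\le m<N^2 .
\end{equation}
They obtained the same order for the weak class $S^N_{p,\infty}$, provided that $p<1$. Most other pairs $(p,q)$ have since been settled by Hinrichs, Prochno and Vyb\'iral \cite{HPV}, Prochno and Strzelecki \cite{PS}, and Prochno \cite{P}.

All of these results concern arrays with two indices. For tensors, rank can be defined either through the flattenings along the edges of a tree (the Tucker, tensor train and hierarchical formats), or as the number of rank-one summands (the canonical format). Schatten-type classes for trees were studied by Schneider and Uschmajew \cite{SU}. Sufficient numbers of random measurements for tensors of exactly low rank are given in \cite{RSS,ZK}. Mu, Huang, Wright and Goldfarb \cite{MHWG} showed that, with Gaussian measurements, minimizing the sum of the nuclear norms of the flattenings is far from optimal. To our knowledge, a two-sided estimate corresponding to \eqref{eq-CDK} has not been available for tensors.

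We prove such an estimate for each notion of rank. Theorem \ref{thm-tree} covers every tree, all mode sizes, all Lorentz classes $S_{p,u}$ with $p<2$, and all $q>p$. The tree with one edge gives \eqref{eq-CDK} and its weak version. It also gives the endpoint excluded in \cite{CDK}:
\begin{equation}\label{eq-weak}
d^m(B_{S^N_{1,\infty}},S_q^N)\asymp_q\min\Big\{1,\frac{N\log^2(2N^2/m)}{m}\Big\}^{1-1/q},\qquad 1<q\le2 .
\end{equation}
The right side of \eqref{eq-CDK} is the error of the best approximation with about $m$ parameters. For Tucker tensors of order $h\ge3$, this description of the widths remains correct precisely when $p\le2/(h+1)$.

Theorem \ref{thm-CP} treats the canonical format with Euclidean error, and its constants do not depend on the order $h$. The number $N$ in \eqref{eq-CDK} has to be replaced by $Nh\log h$. For matrices, as observed in \cite{CDK}, the widths force no more measurements than a dimension count does. For tensors of high order they force an extra factor $\log h$.

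Section \ref{sec-prelim} collects the probabilistic and geometric tools. Section \ref{sec-trees} defines the Schatten classes of a tree and proves two structural lemmas. The two main theorems are stated and proved in Sections \ref{sec-treewidths} and \ref{sec-CP}, and the last subsection draws the consequences for recovery.

\section{Notation and preliminaries}\label{sec-prelim}

Spaces are real and logarithms are natural. The letter $\cH$ denotes a finite-dimensional Euclidean space with norm $\n{\cdot}_F$ and unit ball $B_F$. The Gaussian width of a bounded set $S\subset\cH$ is $w(S):=\E\sup_{X\in S}\pair GX$, where $G$ is a standard Gaussian vector. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Throughout,
$$
\alpha:=1/p-1/2>0 .
$$

The entropy number $e_k(K)$ is the infimum of the radii for which $2^{k-1}$ Euclidean balls can cover $K$. We use Carl's inequality in the form proved by Hinrichs, Kolleck and Vyb\'iral \cite{HKV}.

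\begin{theorem}\label{thm-Carl}
For $a>0$ and $0<p\le1$ there is $\gamma=\gamma(a,p)$ such that the unit ball $K$ of any $p$-norm on $\cH$ satisfies
$$
k^ae_k(K)\le\gamma\max_{1\le j\le k}j^a\,d^{j-1}(K,\cH),\qquad k\ge1 .
$$
\end{theorem}

\subsection{Gaussian measurement maps}

Let $\lambda_m\in[\sqrt{m/2},\sqrt m]$ be the expected length of a standard Gaussian vector in $\R^m$. The next statement combines Gordon's inequalities \cite{Gordon} with Gaussian concentration.

\begin{theorem}\label{thm-Gordon}
Let $\cA:\cH\to\R^m$ have independent standard Gaussian entries, let $S$ be a subset of the unit sphere, and let $t>0$. With probability at least $1-2e^{-t^2/2}$,
$$
\big|\n{\cA X}_{\ell_2}-\lambda_m\big|\le w(S)+t\qquad\text{for all }X\in S .
$$
\end{theorem}

We need a bound on $w(S)$ that does not involve $\dim\cH$. Related covering estimates appear in \cite{ZK}. The proof below follows Dudley's argument for Vapnik--Chervonenkis classes.

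\begin{lemma}\label{lem-poly}
Suppose that a symmetric cone $\Sigma\subset\cH$ lies in the image of a polynomial map $\R^k\to\cH$ of degree at most $h$, where $h\ge2$. Then $w(\Sigma\cap B_F)\le C\sqrt{k\log h}$ with an absolute constant $C$.
\end{lemma}

\begin{proof}
Take $Q$ unit vectors in $\Sigma$ at mutual distances at least $\varepsilon\in(0,2]$. A Gaussian functional gives opposite signs to two of them with probability at least $\varepsilon/\pi$. By the union bound there are $\ell=k+\lceil7\varepsilon^{-1}\log Q\rceil$ functionals, none vanishing at any of the points, that give the points distinct sign patterns.

By Warren's theorem \cite{Warren}, $\ell\ge k$ polynomials of degree at most $h$ in $k$ variables have at most $(4eh\ell/k)^k$ strict sign patterns. Hence $y=Q^{1/k}$ satisfies $y\le4eh(2+7\varepsilon^{-1}\log y)$. Since $\log y\le\sqrt y$, we get $y\le(Ch/\varepsilon)^2$. Dudley's integral now gives
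$$
w(\Sigma\cap B_F)\le C\int_0^2\sqrt{k\log(Ch/\varepsilon)}\,d\varepsilon\le C'\sqrt{k\log h}. \qedhere
$$
\end{proof}

\section{Schatten classes on a tree}\label{sec-trees}

Fix a tree with $\tau\ge2$ vertices and an integer $N_v\ge1$ for each vertex $v$. Put $\cH=\bigotimes_v\R^{N_v}$ and $M=\dim\cH$. Deleting an edge $e$ splits the vertices into two groups, and so turns $X\in\cH$ into a matrix $X^e$. Let
$$
\sigma_j(X):=\max_e\sigma_j(X^e),\qquad \Sigma_n:=\{X:\rank X^e\le n\text{ for all }e\},
$$
where the singular values of a matrix are listed in decreasing order and followed by zeros. Note that $\Sigma_n+\Sigma_{n'}\subset\Sigma_{n+n'}$. For $0<u,q\le\infty$ we define the quasi-norms
$$
\n X_{S_{p,u}}:=\big\|\big(j^{1/p-1/u}\sigma_j(X)\big)_{j\ge1}\big\|_{\ell_u},\qquad
\n X_{S_q}:=\big\|(\sigma_j(X))_{j\ge1}\big\|_{\ell_q}.
$$
A single edge gives matrices, and a path gives the tensor train format. A star whose centre has $N_v=1$ gives the Tucker format. A binary tree whose inner vertices have $N_v=1$ gives the hierarchical format. In this section and the next, constants depend only on $\tau,p,u,q$.

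For an edge $e$ at $v$, the \emph{branch} of $e$ is the side of $e$ that does not contain $v$. Let $N_{v,e}$ be the product of the $N_w$ over this branch, and set
$$
D_v(n):=N_v\prod_{e\ni v}\min\{n,N_{v,e}\},\qquad D(n):=\max_vD_v(n).
$$
When $n$ is doubled, either some factor doubles or all factors reach their largest values. Therefore
\begin{equation}\label{eq-growth}
\min\{2D_v(n),M\}\le D_v(2n)\le2^\tau D_v(n),
\end{equation}
and the same holds for $D$.

The first lemma says that $D(n)$ measures the size of $\Sigma_n$. A \emph{box} is a subspace $\bigotimes_w\R^{a_w}$, where $\R^{a_w}$ is spanned by the first $a_w$ coordinate vectors of $\R^{N_w}$.

\begin{lemma}\label{lem-size}
\begin{enumerate}[(a)]
\item $w(\Sigma_n\cap B_F)\lesssim\sqrt{D(n)}$.
\item For each vertex $v$ there are boxes $L_0\subset L_1\subset\cdots$ with $L_k\subset\Sigma_{2^{k+\tau}}$ and $\dim L_k\ge D_v(2^k)$.
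\end{enumerate}
\end{lemma}

\begin{proof}
(a) We recall the standard representation: if $\rank X^e\le n_e$ for all $e$, then $X$ is the contraction along the edges of tensors $C_v\in\R^{N_v}\otimes\bigotimes_{e\ni v}\R^{n_e}$. To see this, take a leaf $v$ with edge $e=vw$, and an $N_v\times n_e$ matrix $C_v$ with $X^e=C_vC_v^TX^e$. Regard $C_v^TX^e$ as a tensor on the tree without $v$, with the space $\R^{n_e}\otimes\R^{N_w}$ at $w$. The other ranks have not increased, so induction applies.

For $X\in\Sigma_n$ we can take $n_{e}=\min\{n,N_{v,e},N_{w,e}\}$ for $e=vw$. The contraction is then a polynomial map of degree $\tau$ in at most $\tau D(n)$ variables, and Lemma \ref{lem-poly} applies.

(b) Put $a_v=N_v$, and start with $a_w=1$ for $w\ne v$. In each branch at $v$, a step replaces $a_w$ by $\min\{2a_w,N_w\}$ for the first $w$ with $a_w<N_w$, if there is one. Let $L_k$ be the box obtained after $k+\tau$ steps in every branch. Until a branch is exhausted, at most $\tau$ of its steps fail to double an entry. So the product of the $a_w$ over the branch of $e$ lies between $\min\{2^k,N_{v,e}\}$ and $2^{k+\tau}$. Every edge of the tree has one side contained in a single branch, and both claims follow.
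\end{proof}

The second lemma identifies $S_{p,u}$ as an approximation space. It is in the spirit of \cite{SU} and rests on Grasedyck's truncation \cite{Grasedyck}.

\begin{lemma}\label{lem-dyadic}
For $0<p<2$ and $0<u\le\infty$,
$$
\n X_{S_{p,u}}\asymp\inf\Big\{\big\|(2^{k\alpha}\n{X_k}_F)_{k\ge0}\big\|_{\ell_u}\;:\;X=\sum_{k\ge0}X_k,\ X_k\in\Sigma_{2^k}\Big\},
$$
where the infimum is over finite sums.
\end{lemma}

\begin{proof}
Let $s_k=2^{k/p}\sigma_{2^k}(X)$, so that $\n X_{S_{p,u}}\asymp\n{(s_k)}_{\ell_u}$. In both directions we use that convolution with a geometrically decaying sequence is bounded on $\ell_u$.

Choose a root. For each edge $e$, let $P_e$ act on the side of $e$ away from the root as the orthogonal projection onto the leading $2^k-1$ singular vectors of $X^e$ (or all of them, if there are fewer). Apply these projections to $X$ in order of increasing distance from the root, and call the result $Y_k$. A projection applied after $P_e$ acts on only one side of $e$, so $Y_k\in\Sigma_{2^k-1}$. By telescoping,
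$$
\n{X-Y_k}_F\le\sum_e\n{X-P_eX}_F\le\tau\Big(\sum_{j\ge2^k}\sigma_j(X)^2\Big)^{1/2}\le\tau\sum_{l\ge k}2^{-l\alpha}s_l .
$$
We have $Y_0=0$, and $Y_k=X$ for large $k$. Taking $X_0=X_1=0$ and $X_{k+2}=Y_{k+1}-Y_k$ shows that the infimum is $\lesssim\n X_{S_{p,u}}$.

Conversely, take any admissible decomposition. For $k\ge1$ we have $\sum_{l<k-1}X_l\in\Sigma_{2^{k-1}}$. The Eckart--Young theorem, applied to each flattening, gives
$$
2^{(k-1)/2}\sigma_{2^k}(X)\le\sum_{l\ge k-1}\n{X_l}_F .
$$
This also holds for $k=0$ if $X_{-1}:=0$. Multiplying by $2^{k\alpha}$ and taking $\ell_u$-quasi-norms finishes the proof.
\end{proof}

\section{The Gelfand widths of $S_{p,u}$-balls}\label{sec-treewidths}

Let $u^*$ be the conjugate exponent of $u$ if $u>1$, and let $u^*=\infty$ if $u\le1$. For $1\le m<M$ define
$$
\omega=\omega(m):=\min\bigg\{1,\ \Big\|\Big(2^{-k\alpha}\sqrt{D(2^k)/m}\Big)_{k\ge0,\ D(2^k)>m}\Big\|_{\ell_{u^*}}\bigg\}.
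$$
Our first main result is the following.

\begin{theorem}\label{thm-tree}
Let $0<p<2$ and $0<u\le\infty$. If $p<q\le2$ and $1\le m<M$, then
$$
d^m(B_{S_{p,u}},S_q)\asymp\omega(m)^{\theta},\qquad\theta:=\frac{1/p-1/q}{1/p-1/2}.
$$
If $2<q\le\infty$ and $1\le m\le M/2$, the same holds with $\theta:=1$. The constants depend only on $p,u,q$ and the number of vertices.
\end{theorem}

Before proving it, we evaluate the formula in two cases.

\begin{corollary}
For $N\times N$ matrices and $1\le m<N^2$, the estimates \eqref{eq-CDK} and \eqref{eq-weak} hold. If $p<1$, then \eqref{eq-CDK} holds for every $S^N_{p,u}$.
\end{corollary}

\begin{proof}
Here $D(n)=N\min\{n,N\}$, and $\omega=1$ for $m<N$. Let $m\ge N$. The terms defining $\omega$ start at $2^k\asymp m/N$. They equal $2^{k(1-1/p)}\sqrt{N/m}$ while $2^k\le N$, and decay geometrically afterwards. For $p<1$ the first term dominates, so $\omega\asymp(N/m)^\alpha$. For $p=1$ we get $\omega\asymp\min\{1,\sqrt{N/m}\,\log^{1/u^*}(2N^2/m)\}$.
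\end{proof}

\begin{corollary}
Consider $(\R^N)^{\otimes h}$, $h\ge3$, in the Tucker format. Let $0<p\le1$, $p<q\le2$ and $N\le m<N^h$, and put $r=\min\{m/N,m^{1/h}\}$. Then
$$
d^m(B_{S_p},S_q)\asymp_{p,q,h}
\begin{cases}
r^{1/q-1/p}, & p\le\frac2{h+1},\\[3pt]
r^{1/q-1/p}+\min\big\{1,N^{\frac{h+1}2-\frac1p}m^{-1/2}\big\}^\theta, & p>\frac2{h+1}.
\end{cases}
$$
\end{corollary}

\begin{proof}
We have $D(n)=\max\{Nn,n^h\}$ for $n\le N$, and $D(n)=N^h$ for $n\ge N$. The logarithm of $n^{-\alpha}\sqrt{D(n)}$ is convex in $\log n$ for $r\le n\le N$, so its maximum is at an endpoint. It is non-increasing if $\alpha\ge h/2$, that is, if $p\le 2/(h+1)$.
\end{proof}

In the second case, for $m\ge N^{h/(h-1)}$, the extra term exceeds $r^{1/q-1/p}$ by a positive power of $N^h/m$, until it reaches the trivial value $1$.

\subsection{Lower bounds}

We move a random low-rank tensor into the given subspace by projecting inside a box. Averaging projections of coordinate vectors goes back to Stechkin, and Prochno \cite{P} used it inside one rectangular space of matrices. Here the corrections from all the boxes of Lemma \ref{lem-size} are combined, which produces the $\ell_{u^*}$-norm.

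\begin{proposition}\label{prop-tree-lower}
If $p<q\le\infty$ and $1\le m\le M/2$, then $d^m(B_{S_{p,u}},S_q)\gtrsim\omega^\theta$.
\end{proposition}

\begin{proof}
Let $E\subset\cH$ have codimension at most $m$.

\textbf{Step 1: the scales.}
By \eqref{eq-growth}, $D_v(2^k)>m$ implies $D_v(2^{k+1})\ge2m$. As there are only $\tau$ vertices, we can choose $v$ such that, with
$$
I=\{k:D_v(2^k)\ge2m\},\qquad\eta_k=\sqrt{m/D_v(2^k)},\qquad c_k=2^{-k\alpha}/\eta_k,
$$
we have $\n{(c_k)_{k\in I}}_{\ell_{u^*}}\gtrsim\omega$. Fix a finitely supported non-negative sequence $(\mu_k)_{k\in I}$ with $\n\mu_{\ell_u}=1$ and $\sum_k\mu_kc_k\gtrsim\omega$. Let $L_k$ be the boxes of Lemma \ref{lem-size}(b) for this $v$, and put $L=L_{\min I}$.

\textbf{Step 2: the rank.}
Let $b$ be the largest rank of a flattening of an element of $L$, attained at an edge $e$. Since $L\subset\Sigma_b$, Lemma \ref{lem-size}(a) gives $m\le w(L\cap B_F)^2\lesssim D(b)$. By \eqref{eq-growth} there is $k$ with $2^k\lesssim b$ and $D(2^k)>m$. Hence $\omega\gtrsim b^{-\alpha}$.

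If $q\ge2$, put $s=1$. If $q<2$, put $s=\min\{b,\lfloor\omega^{-1/\alpha}\rfloor\}$, so that $s\asymp\omega^{-1/\alpha}$. In both cases
\begin{equation}\label{eq-s}
s^\alpha\le1/\omega,\qquad\omega\,s^{1/q-1/2}\asymp\omega^\theta .
\end{equation}
As $L$ is a box and $s\le b$, it contains coordinate tensors $f_1,\dots,f_s$ that occupy distinct rows and distinct columns of the flattening along $e$.

\textbf{Step 3: a random position.}
Let $\pi$ act on $\cH$ by independent uniform permutations of the coordinates of the factors, and let $\varepsilon_i$ be independent random signs. Put
$$
W=s^{-1/2}\sum_{i=1}^s\varepsilon_i\,\pi f_i .
$$
Then $W\in\Sigma_s$, $\n W_F=1$, and $W^e$ has $s$ singular values equal to $s^{-1/2}$.

For $k\in I$, let $Q_k$ be the orthogonal projection onto $\pi L_k\ominus(\pi L_k\cap E)$. It has rank at most $m$, and $W-Q_kW\in E$. Conditionally on the subspace $\pi L_k$, each $\pi f_i$ is uniform among the coordinate tensors of that subspace. Therefore
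$$
\E\n{Q_kW}_F^2\le\frac m{\dim L_k}\le\eta_k^2 .
$$
By Markov's inequality, each $k\in I$ belongs with probability at least $1/3$ to
$$
J=\{k\in I:\n{Q_kW}_F^2\le\tfrac32\eta_k^2\}.
$$
So we can fix an outcome for which $\Lambda:=\sum_{k\in J}\mu_kc_k\gtrsim\omega$.

\textbf{Step 4: the element of $E$.}
Set
$$
Z=\frac1\Lambda\sum_{k\in J}\mu_kc_k\,Q_kW,\qquad X=W-Z .
$$
The tensor $X$ is a convex combination of the $W-Q_kW$, so it lies in $E$. We have $Q_kW\in\Sigma_{2^{k+\tau}}$ and $2^{k\alpha}c_k\n{Q_kW}_F\le\sqrt{3/2}$ for $k\in J$. Lemma \ref{lem-dyadic} and \eqref{eq-s} give
$$
\n X_{S_{p,u}}\lesssim s^\alpha+1/\Lambda\lesssim1/\omega .
$$
Since $\eta_k^2\le1/2$, we also have $\n Z_F^2\le3/4$. By Mirsky's inequality,
$$
\sum_{j\le s}\big(\sigma_j(X^e)-s^{-1/2}\big)^2\le3/4 .
$$
So at least $0.07s$ singular values of $X^e$ are at least $s^{-1/2}/10$, and $\n X_{S_q}\gtrsim s^{1/q-1/2}$. By \eqref{eq-s}, $\n X_{S_q}\gtrsim\omega^\theta\n X_{S_{p,u}}$.
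\end{proof}

\subsection{Upper bounds}

As in \cite{FPRU,CDK}, we split an element of the kernel into a low-rank part and a tail. Unlike for matrices, we do not cut the tail into pieces of one fixed rank. We use pieces of growing rank and control the measurement map at all ranks at once.

\begin{proposition}\label{prop-tree-upper}
For $1\le m<M$ there is a linear map $\cA:\cH\to\R^m$, independent of $p$ and $u$, such that $\n X_F\lesssim\omega\n X_{S_{p,u}}$ for all $X\in\ker\cA$.
\end{proposition}

\begin{proof}
For each $k$ with $D(2^k)<M$, apply Theorem \ref{thm-Gordon} to the unit vectors of $\Sigma_{2^k}$ with $t=3\sqrt{D(2^k)}$. Apply it also to the whole sphere with $t=3\sqrt M$. By \eqref{eq-growth} the integers under these square roots are distinct, so the failure probabilities add up to at most $2\sum_{j\ge1}e^{-9j/2}<1$. By Lemma \ref{lem-size}(a), there are $\cA$ and a constant $C_1\ge1$ such that
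\begin{equation}\label{eq-RIP}
\big|\n{\cA Y}_{\ell_2}-\lambda_m\n Y_F\big|\le C_1\sqrt{D(2^k)}\,\n Y_F,\qquad Y\in\Sigma_{2^k},\ k\ge0 .
\end{equation}

Let $X\in\ker\cA$ with $\n X_{S_{p,u}}\le1$, and write $X=\sum_kX_k$ as in Lemma \ref{lem-dyadic}. Let $k_0\ge0$ be the least index with $C_1\sqrt{D(2^{k_0})}>\lambda_m/2$, and put $k_1=\max\{k_0-1,0\}$. The tensor $H=\sum_{k<k_1}X_k$ is zero or lies in $\Sigma_{2^{k_0-1}}$. Hence
$$
\frac{\lambda_m}2\n H_F\le\n{\cA H}_{\ell_2}\le\sum_{k\ge k_1}\n{\cA X_k}_{\ell_2}.
$$
For $k\ge k_1$ we have $D(2^k)\gtrsim m$ by \eqref{eq-growth}. So \eqref{eq-RIP} and H\"older's inequality give
$$
\n X_F\lesssim\sum_{k\ge k_1}\sqrt{D(2^k)/m}\,\n{X_k}_F\lesssim\Big\|\Big(2^{-k\alpha}\sqrt{D(2^k)/m}\Big)_{k\ge k_1}\Big\|_{\ell_{u^*}} .
$$
By \eqref{eq-growth} again, there is a constant $l$ with $D(2^{k+l})>m$ for all $k\ge k_1$. Shifting the index by $l$ bounds the last expression by a constant times the norm in the definition of $\omega$. Finally $\n X_F\lesssim1$, because $p<2$.
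\end{proof}

\subsection{Proof of Theorem \ref{thm-tree}}

\begin{proof}
Let $X\in\ker\cA\cap B_{S_{p,u}}$, with $\cA$ from Proposition \ref{prop-tree-upper}. If $q\ge2$, then $\n X_{S_q}\lesssim\n X_F\lesssim\omega$. If $q<2$, we use $\sigma_j(X)\lesssim\min\{\omega j^{-1/2},j^{-1/p}\}$ and split the sum at $j=\omega^{-1/\alpha}$. This gives $\n X_{S_q}\lesssim\omega^\theta$.

The lower bound for $m\le M/2$ is Proposition \ref{prop-tree-lower}. Let now $M/2<m<M$ and $q\le2$, and let $R$ be the largest rank of a flattening in $\cH$. Every tensor satisfies $\n X_{S_{p,u}}\lesssim R^{1/p-1/q}\n X_{S_q}$, so the width is $\gtrsim R^{-\alpha\theta}$. If $D(2^k)>m$, then $\Sigma_{2^{k+\tau}}$ contains a box of dimension greater than $M/2$. On each side of each edge this box has more than half of the full dimension, so $2^{k+\tau}\ge R/2$. Since $D(2^k)/m\le2$, it follows that $\omega\lesssim R^{-\alpha}$.
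\end{proof}

\section{The Gelfand widths of $p$-nuclear balls}\label{sec-CP}

Now let $\cH=(\R^N)^{\otimes h}$ with $N,h\ge2$. Let $\mathcal P$ be the set of products $x_1\otimes\dots\otimes x_h$ of unit vectors, and let $\Gamma_r$ be the set of linear combinations of $r$ elements of $\mathcal P$. For $0<p\le1$ put
$$
\nu_p(X):=\inf\Big\{\Big(\sum_i|a_i|^p\Big)^{1/p}:X=\sum_ia_iT_i,\ T_i\in\mathcal P\Big\}.
$$
This is a $p$-norm, and we denote its unit ball by $K_p$. For $h=2$ it is the Schatten $p$-quasi-norm, and $\nu_1$ is the tensor nuclear norm. Write
$$
\kappa:=Nh\log h .
$$

\begin{theorem}\label{thm-CP}
For $0<p\le1$ there is $c_p\in(0,1)$ such that, for all $N,h\ge2$ and $1\le m\le c_pN^h$,
$$
d^m(K_p,\cH)\asymp_p\min\Big\{1,\frac{Nh\log h}m\Big\}^{1/p-1/2}.
$$
The constants depend only on $p$, and the upper bound holds for every $m\ge1$.
\end{theorem}

For $p=1$ the upper bound also follows from Theorem \ref{thm-Gordon} and the known estimate $w(\mathcal P)\le C\sqrt\kappa$ (see \cite{TS}). The main points are the upper bound for $p<1$ and the necessity of the factor $h\log h$.

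In this section $C,c,C_i,c_i$ with numerical indices are absolute constants. Lemma \ref{lem-poly} gives
\begin{equation}\label{eq-Gamma}
w(\Gamma_r\cap B_F)\le C\sqrt{r\kappa}.
\end{equation}
In place of the singular value decomposition we use Maurey's empirical method \cite{Pisier}. If $\nu_1(Y)\le a$, then $Y=a\,\E T$ for some random $T\in\mathcal P$. With independent copies $T_i$, the tensor $\widehat Y=\frac ar\sum_{i\le r}T_i\in\Gamma_r$ satisfies
\begin{equation}\label{eq-Maurey}
\E\widehat Y=Y,\qquad\E\|\widehat Y-Y\|_F^2\le a^2/r,\qquad\nu_p(\widehat Y)\le a\,r^{\alpha-1/2}.
\end{equation}

\subsection{Lower bounds}

We show that $K_p$ contains large separated sets. The starting point is a second moment estimate, of the kind used for detection in spiked tensor models \cite{MRZ,PWB}. We need it uniformly in $N$ and $h$.

\begin{lemma}\label{lem-moment}
There is an absolute constant $h_0$ with the following property. Let $h\ge h_0$ and $\beta=\kappa/16$. Let $T,T'$ be independent, each a product of $h$ independent uniform unit vectors, and put $\xi=\pair T{T'}$. Then
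$$
\E\,\xi e^{\beta\xi}\le3\beta N^{-h},\qquad\E\,e^{\beta\xi}\le4 .
$$
\end{lemma}

\begin{proof}
Put $x_i=(2i+1)/(N-1)$. The variable $\xi$ is symmetric, and the moments of a coordinate on the sphere give $\E\xi^{2j+2}=N^{-h}\prod_{i=1}^j(1+1/x_i)^{-h}$. Hence
$$
\E\,\xi e^{\beta\xi}=\beta N^{-h}\sum_{j\ge0}t_j,\qquad t_j=\frac{\beta^{2j}}{(2j+1)!}\prod_{i=1}^j(1+1/x_i)^{-h}.
$$
Let $J$ be the largest index with $x_J\le\sqrt h$. For $1\le j\le J$ and $h_0$ large,
$$
\frac{t_j}{t_{j-1}}\le(h\log h)^2x_j^{-2}(1+1/x_j)^{-h}\le(h\log h)^2(1+h^{-1/2})^{2-h}\le\frac12 .
$$
So $\sum_{j\le J}t_j\le2$.

Next, $\log(1+1/x_i)\ge1/(1+x_i)=(N-1)/(N+2i)$, and $2J+3>(N-1)\sqrt h$. For $h\ge256$ this yields
$$
\sum_{i=1}^J\log(1+1/x_i)\ge\frac{N-1}2\log\frac{N+2J+2}{N+2}\ge\frac N4\log\frac{\sqrt h}4\ge\frac{N\log h}{16}.
$$
Thus $t_j\le e^{-\beta}\beta^{2j}/(2j)!$ for $j>J$, and $\sum_{j>J}t_j\le1$. This proves the first estimate.

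For the second, use $\cosh x\le1+x\sinh x$. It gives $\E e^{\beta\xi}\le1+3\beta^2N^{-h}$, which is at most $4$ if $h_0$ is so large that $\kappa^2\le N^h$.
\end{proof}

From now on we take $h_0$ large enough that $1600\le\kappa\le N^{h/2}$ for $h\ge h_0$.

\begin{proposition}\label{prop-entropy}
There are $c_0,\varepsilon>0$, both absolute, such that if $h\ge h_0$, $r\ge1$ and $r\kappa\le2N^h$, then
$$
e_k(K_p)\ge\tfrac\varepsilon2\,r^{-\alpha}\qquad\text{for }k=\lceil c_0r\kappa\rceil .
$$
\end{proposition}

\begin{proof}
Let
$$
S=\{Y\in\Gamma_r:\n Y_F\le1,\ \nu_p(Y)\le r^\alpha\},\qquad\psi(G)=\sup_{Y\in S}\pair GY .
$$
In \eqref{eq-Maurey} we have $\widehat Y\in(\|\widehat Y\|_F+ar^{-1/2})S$. Taking expectations gives
\begin{equation}\label{eq-dual}
\pair GY\le\psi(G)\big(\n Y_F+2r^{-1/2}\nu_1(Y)\big)\qquad\text{for all }G,Y\in\cH .
\end{equation}

Let $G$ be standard Gaussian and independent of the tensor $T$ of Lemma \ref{lem-moment}. Define
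$$
Y(G)=\E_T\big[T\,e^{\sqrt\beta\pair GT-\beta/2}\big],\qquad Z(G)=\E_T\big[e^{\sqrt\beta\pair GT-\beta/2}\big].
$$
Then $\nu_1(Y(G))\le Z(G)$. Integrating first over $G$, we find
$$
\E\pair G{Y(G)}=\sqrt\beta,\qquad\E\n{Y(G)}_F^2=\E\,\xi e^{\beta\xi}\le\frac1r,\qquad\E Z(G)^2=\E e^{\beta\xi}\le4 .
$$
By \eqref{eq-dual} and the Cauchy--Schwarz inequality, $\sqrt\beta\le5r^{-1/2}(\E\psi^2)^{1/2}$. The function $\psi$ is $1$-Lipschitz, so its variance is at most $1$. Therefore
$$
w(S)\ge\sqrt{r\kappa}/20-1\ge\sqrt{r\kappa}/40 .
$$

Let $\mathcal N$ be a maximal $\varepsilon$-separated subset of $S$. Then $S\subset\mathcal N+\varepsilon(\Gamma_{2r}\cap B_F)$, and \eqref{eq-Gamma} gives
$$
w(S)\le\sqrt{2\log|\mathcal N|}+C\varepsilon\sqrt{r\kappa}.
$$
For a small absolute $\varepsilon$ we conclude that $\log|\mathcal N|\ge c_0r\kappa$, and so $|\mathcal N|>2^{k-1}$. Since $r^{-\alpha}\mathcal N\subset K_p$, the claim follows.
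\end{proof}

\subsection{Upper bounds}

We prove a null space property for the approximation error
$$
\rho_r(X):=\inf_{Y\in\Gamma_r}\nu_1(X-Y).
$$

\begin{proposition}\label{prop-NSP}
If $r\ge1$ and $m\ge C_2r\kappa$, there is a linear map $\cA:\cH\to\R^m$ such that
$$
\n X_F\le r^{-1/2}\rho_{2r}(X)\qquad\text{for all }X\in\ker\cA .
$$
\end{proposition}

\begin{proof}
Let $S$ be the set of unit tensors with $\rho_{2r}(X)<\sqrt r$. Write $X\in S$ as $H+Y$ with $H\in\Gamma_{2r}$ and $\nu_1(Y)\le\sqrt r$. By \eqref{eq-Maurey}, $X$ is the mean of the random tensor $H+\widehat Y\in\Gamma_{3r}$, and $\E\|H+\widehat Y\|_F^2\le2$. Hence
$$
w(S)\le\sqrt2\,w(\Gamma_{3r}\cap B_F)\le C\sqrt{r\kappa}.
$$
If $C_2$ is large, Theorem \ref{thm-Gordon} with $t=2$ gives a map whose kernel misses $S$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-CP}}

\begin{proof}
Keeping the $r$ largest coefficients of a decomposition shows that $\rho_{2r}(X)\le r^{1-1/p}\nu_p(X)$. If $r=\lfloor m/(C_2\kappa)\rfloor\ge1$, Proposition \ref{prop-NSP} gives $d^m(K_p,\cH)\le r^{-\alpha}$. Since also $K_p\subset B_F$, we obtain
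\begin{equation}\label{eq-CP-upper}
d^m(K_p,\cH)\le\min\Big\{1,\frac{C_3\kappa}{m+1}\Big\}^\alpha,\qquad m\ge0 .
\end{equation}
It remains to prove the lower bound.

\emph{Case 1: $h<h_0$.}
Let $r=\lfloor m/N\rfloor+1\le N^{h-1}$, and take distinct coordinate tensors $f_1,\dots,f_r$ of order $h-1$. The tensors $X=\sum_ix_i\otimes f_i$ form a subspace of dimension $rN>m$, on which $\nu_p(X)\le r^\alpha\n X_F$. So the width is at least $r^{-\alpha}$. This suffices, because $\kappa\le CN$ in this case.

\emph{Case 2: $h\ge h_0$.}
We use Carl's inequality as in \cite{HKV}. Let $\gamma=\gamma(2\alpha,p)$ be the constant of Theorem \ref{thm-Carl}. Choose $A>1$, depending only on $p$, such that
$$
\gamma\big(C_3/(c_0^2A)\big)^\alpha<\varepsilon/2,
$$
and set $c_p=1/A$. For $m\le c_pN^h$ put $r=\lceil Am/\kappa\rceil$ and $k=\lceil c_0r\kappa\rceil$. Then $r\kappa\le2N^h$, so Proposition \ref{prop-entropy} applies.

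In Theorem \ref{thm-Carl} we bound the terms with $j\le m$ by \eqref{eq-CP-upper}, and those with $j>m$ by monotonicity. This gives
$$
\frac\varepsilon2\,r^{-\alpha}\le e_k(K_p)\le\gamma\max\Big\{\Big(\frac{C_3\kappa m}{k^2}\Big)^\alpha,\ d^m(K_p,\cH)\Big\}.
$$
Since $\kappa m/k^2\le1/(c_0^2Ar)$, the choice of $A$ shows that the maximum is not attained at the first entry. Therefore
$$
d^m(K_p,\cH)\ge\frac\varepsilon{2\gamma}\,r^{-\alpha}\ge\frac\varepsilon{2\gamma}(2A)^{-\alpha}\min\{1,\kappa/m\}^\alpha . \qedhere
$$
\end{proof}

\begin{remark}
Some restriction on $m$ is necessary. Identify $\R^2$ with $\mathbb C$, and let $X$ be the form $\operatorname{Re}(z_1\cdots z_h)$. Then $\n X_F^2=2^{h-1}$ and $|\pair XT|\le1$ on $\mathcal P$, so $\nu_1(X)\ge2^{h-1}$. For $N=2$ and $m=2^h-1$, the width of $K_1$ is therefore at most $2^{-(h-1)/2}$. This is smaller than the expression in Theorem \ref{thm-CP} by a factor of order $\sqrt{h\log h}$. We do not determine the dependence on $h$ for $c_pN^h<m<N^h$.
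\end{remark}

\subsection{Relation to compressive widths and stable recovery}

Theorems \ref{thm-tree} and \ref{thm-CP} also give the order of the smallest worst-case error attainable with $m$ linear measurements, adaptive or not. The argument is the usual one. The tensors on which an adaptive scheme returns only zeros form a subspace of codimension at most $m$, and there the scheme cannot tell $X$ from $-X$. In the other direction, it is enough to return any element of the ball that is consistent with the data.

Finally, we determine the number of measurements needed for stable recovery in the canonical format.

\begin{theorem}
Consider the property that a linear map $\cA:(\R^N)^{\otimes h}\to\R^m$ and a map $\Delta:\R^m\to(\R^N)^{\otimes h}$ satisfy
\begin{equation}\label{eq-stable}
\n{X-\Delta(\cA X)}_F\le K\,r^{-1/2}\rho_r(X)\qquad\text{for all }X .
\end{equation}
If $m\ge C\,rNh\log h$, such a pair exists with $K=2$. Conversely, if $K\ge1$ and $r\ge CK^2$, then \eqref{eq-stable} implies
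$$
m\ge c\min\{K^{-2}\,rNh\log h,\ N^h\}.
$$
\end{theorem}

\begin{proof}
Take $\cA$ from Proposition \ref{prop-NSP}. If $\cA X=\cA X'$, then
$$
\n{X-X'}_F\le r^{-1/2}\big(\rho_r(X)+\rho_r(X')\big).
$$
In particular, the continuous function $\rho_r$ has bounded sublevel sets on each fibre of $\cA$, and so attains its minimum there. Following \cite{CDD}, let $\Delta(y)$ be a minimizer on the fibre of $y$. Then \eqref{eq-stable} holds with $K=2$.

Conversely, \eqref{eq-stable} forces $\Delta(0)=0$, and hence $d^m(K_1,\cH)\le Kr^{-1/2}$. By Theorem \ref{thm-CP}, either $m\ge cN^h$ or $\min\{1,\kappa/m\}\le C'K^2/r$. In the second case, $r>C'K^2$ gives $m\ge r\kappa/(C'K^2)$.
\end{proof}

\end{document}
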